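# Optimal evaluation complexity of constrained high-index saddle dynamics on high-dimensional sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the force and of Hessian–vector products are needed to compute the index-$k$ saddle dynamics on $S^{d-1}$, with unit relaxation parameters, to a small accuracy $\varepsilon$ on a fixed interval $[0,T]$. For a bounded and Lipschitz force and Hessian, we construct an algorithm that computes the whole pathway with $O(\varepsilon^{-1})$ evaluations, uniformly in $k$ and $d$. For $d\ge 2k+2$ we prove matching lower bounds: the optimal cost of the pathway and $m$ of the directions, in the averaged norm, has order $(m+1)\varepsilon^{-1}$, or $(m+1)\varepsilon^{-2/3}$ with randomization. An algorithm that never goes back to an earlier part of the pathway, such as a time-stepping scheme, pays an additional factor of order $k$ even for the pathway alone. These results extend to every integer order of smoothness. Finally, for quadratic energies with Hessian bounded by $L$ and $d\ge2k+2$, the cost of the final position is $\min\{k,e^{2LT}\}$ up to a factor polynomial in $LT$ and $\ln(1/\varepsilon)$. Only evaluations are counted, not arithmetic.

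## 1. Introduction

High-index saddle dynamics [18] locates saddle points of a prescribed Morse index $k$ by evolving a position $x$ together with $k$ orthonormal directions $v_1,\dots,v_k$. Its pathways supply the connections in a solution landscape [17]. The constrained version [16] applies to models such as the Thomson problem, where both the dimension and the index may be large.

Error estimates on finite intervals are available for Euler, semi-implicit, Runge–Kutta and Adams discretizations [12, 13, 19–22], and convergence of constrained iterations to the saddle point is studied in [6, 10]. The influence of the index on the accuracy was examined by Zhang, Zhang and Zheng [20]. For an explicit scheme on the sphere they obtained
$$\|x(t_n)-x_n\|+\frac1k\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau \tag{1.1}$$
with $Q$ independent of $k$, provided that the relaxation parameters are equal and of size $O(1/k)$. After rescaling time, this covers an interval of length $O(1/k)$ of the dynamics with unit parameters. Moreover, each of the discretizations above applies the Hessian to all $k$ directions at every step. Even a perfectly index-robust error estimate for them would leave a cost proportional to $k$.

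We ask how far (1.1) can be improved when the relaxation parameters equal one and any algorithm is allowed. Suppose that the Hessian has $s\ge1$ bounded derivatives, in the sense of Assumption A$_s$ below; the setting of [20] is $s=1$. Put $p=s$ for deterministic algorithms and $p=s+\frac12$ for randomized ones. We prove the following results, in which the lower bounds require $d\ge2k+2$ and small $\varepsilon$.

- The optimal number of evaluations for computing $x$ and any $m$ prescribed directions has order $(m+1)\varepsilon^{-1/p}$, uniformly in $k$ and $d$ (Theorems 1–3). In particular, the cost of the pathway does not grow with the index, while the norm in (1.1) costs $k\varepsilon^{-1/p}$.
- An algorithm that never revisits an earlier part of the pathway needs at least $ck\varepsilon^{-1/p}$ evaluations for $x$ alone (Theorem 3). Thus no time-stepping scheme can avoid the factor $k$, for instance by updating only a few directions per step.
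- For quadratic energies with Hessian bounded by $L$, the cost of $x(T)$ is $\min\{k,e^{2LT}\}$ up to a factor polynomial in $LT$ and $\ln(1/\varepsilon)$ (Theorem 4). An index-free bound must therefore grow at least exponentially in $T$.

The exponents $s$ and $s+\frac12$ are classical for initial value problems when an evaluation of the entire right-hand side has unit cost. See Kacewicz [11], Heinrich and Milla [9], Daun [2] and, for Banach spaces, Heinrich [8]. Here one such evaluation takes $k$ Hessian–vector products, and the issue is the dependence on $k$ and $m$. To our knowledge, neither an index-free cost bound nor a lower bound was known for computing the pathway of saddle dynamics.

The main difficulty in the upper bound is that $\dot x$ involves the projection of the force onto a moving $k$-dimensional space. We compute this one vector by forward and backward linear solves. We then fill in all times by a subdivision in which only a small residual has to be sent back to $t=0$.

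Several tools are borrowed. These are the continuous QR factorization [5], the projector form of saddle dynamics [10], randomized one-step solvers [2, 9], and the multilevel distribution of work [3]. The lower bounds use Bakhvalov's bump-function method (see [14]), and the rotation invariance and overlap arguments developed for matrix–vector queries in [1, 15]; see [4] for recent results on linear systems.

Section 2 describes the dynamics and the computational model. Section 3 contains estimates for linear equations, which lead to the index-robust algorithm in Section 4. Section 5 proves the lower bounds on a fixed interval, and Section 6 treats long intervals. The last section discusses limitations.

## 2. Computation of constrained high-index saddle dynamics

### 2.1. Formulation

Let $F=-\nabla E$ and $H=-\nabla^2E$. With unit relaxation parameters, the dynamics of [16, 20] is
$$\begin{aligned}
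\dot x&=\Big(I-xx^\top-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=\Big(I-xx^\top-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)H(x)v_i+xv_i^\top F(x),\qquad 1\le i\le k.
\end{aligned}\tag{2.1}$$
Any other common value of the two parameters only rescales time. The initial vectors $X_0,V_{1,0},\dots,V_{k,0}$ are orthonormal, and $x,v_1,\dots,v_k$ then remain orthonormal [16]. We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear and multilinear maps.

**Assumption A$_s$.** For an integer $s\ge1$ and some $L>0$, we have $E\in C^{s+2}(\mathbb R^d)$ and
$$\|D^lE(y)\|\le L,\qquad \|D^lE(y)-D^lE(y')\|\le L\|y-y'\|,\qquad y,y'\in S^{d-1},\quad 1\le l\le s+1.$$

Up to the names of the constants, A$_1$ is Assumption A of [20]. The letters $Q$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, **they depend only on $s$, $L$ and $T$**, as do the constants in $O(\cdot)$.

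### 2.2. Computational model

A *query* is a pair $(y,w)\in\mathbb R^d\times\mathbb R^d$, and its answer is $(E(y),F(y),H(y)w)$. An algorithm knows $s,L,T$ and the initial vectors. It chooses queries adaptively, as measurable functions of earlier answers and possibly of random numbers. Its *cost* is the largest number of queries that it makes. Throughout,
$$p=s\quad\text{in the deterministic setting},\qquad p=s+\tfrac12\quad\text{in the randomized setting}.$$

Let $\mathcal I\subset\{1,\dots,k\}$ have $m$ elements. An algorithm with outputs $\hat x$ and $\hat v_i$, $i\in\mathcal I$, has error
$$\operatorname{err}_{\mathcal I}=\sup_E\ \sup_{0\le t\le T}\ \mathbb E\Big(\|x(t)-\hat x(t)\|+\frac1m\sum_{i\in\mathcal I}\|v_i(t)-\hat v_i(t)\|\Big).$$
Here $E$ ranges over all energies satisfying A$_s$, and the sum is omitted if $m=0$. For $m=k$ this is the averaged norm of (1.1).

To single out time-stepping schemes, put
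$$\lambda=\min\{L/2,1/T\},\qquad \rho=\lambda T/20,\qquad \mathcal T(y)=\{t\in[0,T]:\|y-x(t)\|\le\rho\}.$$
A query at $y$ is a *revisit* if some earlier query was made at a point $y'$ such that $\mathcal T(y)$ and $\mathcal T(y')$ are nonempty and $\max\mathcal T(y)<\min\mathcal T(y')$.

Suppose that all queries in step $l$ of a scheme lie within $\rho$ of $x(t_l)$, where $t_1\le t_2\le\cdots$. Then the scheme makes no revisits. This covers convergent one-step and multistep schemes with small steps, including the scheme of [20].

## 3. Auxiliary estimates

For $y\in S^{d-1}$ define
$$G(y)=(I-yy^\top)F(y),\qquad A(y)=(I-yy^\top)H(y)+yF(y)^\top .$$
Extend these maps to $\mathbb R^d$ as $\chi(\|y\|)G(y/\|y\|)$ and $\chi(\|y\|)A(y/\|y\|)$, where $\chi$ is a fixed smooth function supported in $(1/2,2)$ with $\chi(1)=1$. By A$_s$, the derivatives of $G$ up to order $s+1$ and of $A$ up to order $s$ are bounded by $Q$. Each of $G(y)$, $A(y)w$ and $A(y)^\top w$ costs at most one query, made on the sphere.

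Let $M\in C^s([0,T];\mathbb R^{d\times d})$ satisfy $\|M^{(l)}\|\le K$ for $0\le l\le s$. In this section $Q$ may also depend on $K$. Let $\Phi(t,\sigma)$ be the propagator of $\dot w=Mw$. Then $\Psi(t,\sigma)=\Phi(\sigma,t)^\top$ is the propagator of $\dot w=-M^\top w$.

Given an orthogonal projector $P(0)$, let $P(t)$ be the orthogonal projector onto $\Phi(t,0)\operatorname{ran}P(0)$. By definition and transposition,
$$(I-P(t))\Phi(t,\sigma)P(\sigma)=0,\qquad P(t)\Psi(t,\sigma)(I-P(\sigma))=0. \tag{3.1}$$
Differentiating $Y(Y^\top Y)^{-1}Y^\top$, where $\dot Y=MY$, gives
$$\dot P=(I-P)MP+PM^\top(I-P). \tag{3.2}$$
Hence $\Phi$, $\Psi$ and $P$ have $s+1$ derivatives bounded by $Q$ in each time variable. For a second coefficient $\bar M$ with $\|\bar M\|\le K$ and the same initial projector, Gronwall's inequality gives
$$\|\Phi(t,0)-\bar\Phi(t,0)\|+\|P(t)-\bar P(t)\|\le Q\int_0^t\|M-\bar M\|\,d\sigma . \tag{3.3}$$

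**Lemma 1.** *Let $M(t)=A(x(t))$. Then $v_1(t),\dots,v_k(t)$ is the Gram–Schmidt orthonormalization of $\Phi(t,0)V_{1,0},\dots,\Phi(t,0)V_{k,0}$. Thus each $P_i=\sum_{j\le i}v_jv_j^\top$ satisfies (3.2). Moreover, $P_k=UU^\top$, where $U$ has orthonormal columns, $U(0)=(V_{1,0},\dots,V_{k,0})$, and*
$$\dot x=(I-2UU^\top)G(x),\qquad \dot U=(I-UU^\top)A(x)U. \tag{3.4}$$

*Proof.* For $V=(v_1,\dots,v_k)$, system (2.1) gives $\dot V=MV-VR$ with $R$ upper triangular. The solution of $\dot C=RC$, $C(0)=I$, is upper triangular with positive diagonal, and $VC=\Phi(t,0)V(0)$. This proves the first claim.

The matrix $V^\top\dot V$ is skew-symmetric, so the solution of $\dot O=-V^\top\dot VO$, $O(0)=I$, is orthogonal. Then $U=VO$ satisfies $\dot U=(I-P_k)\dot VO=(I-P_k)MU$. The equation for $x$ follows from $P_kx=0$. ∎

In the next three lemmas, a *product* means a multiplication of a vector by some $M(t)$ or $M(t)^\top$. We write $\|w\|_{\rm r}=(\mathbb E\|w\|^2)^{1/2}$. Every call of a randomized procedure uses fresh random numbers, so its estimate applies conditionally on its input.

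**Lemma 2.** *For $t,t'\in[0,T]$ and $n\ge1$, the vectors $\Phi(t,t')w$ and $\Psi(t,t')w$ can be approximated in $n$ equal steps with $Qn$ products and error at most $Q|t-t'|^{s+1}n^{-p}\|w\|$ in $\|\cdot\|_{\rm r}$. The same bound holds at the intermediate steps.*

*Proof.* It suffices to treat $\Phi$. Let $h=(t-t')/n$, and consider one step from time $t_0$ and value $w$, with exact solution $u$. Let $\mathcal L$ denote polynomial interpolation at $t_0+ih/s$, $0\le i<s$. Define
$$q_0=w,\qquad q_{l+1}(\sigma)=w+\int_{t_0}^\sigma\mathcal L(Mq_l).$$
In the maximum norm on the step, $\|\dot q_{l+1}-\dot u\|\le Q\|q_l-u\|+Q|h|^s\|w\|$. By induction, $q=q_s$ satisfies
$$\|q-u\|\le Q|h|^{s+1}\|w\|,\qquad \|Mq-\dot q\|\le Q|h|^s\|w\|.$$

The deterministic step gives $q(t_0+h)$. The randomized step adds $h(Mq-\dot q)(\sigma)$, with $\sigma$ uniformly distributed on the step. In both cases the local error is at most $Q|h|^{s+1}\|w\|$. Hence the iterates stay bounded by $Q$ times the initial norm, and summation proves the deterministic claim.

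The mean of the randomized step is $w+\int_{t_0}^{t_0+h}Mq$, so its bias is at most $Q|h|^{s+2}\|w\|$. The centered local errors, multiplied by the exact propagators, are martingale differences and hence orthogonal. The relative global error is therefore at most $Q(n|h|^{s+2}+\sqrt n\,|h|^{s+1})$, as required. ∎

**Lemma 3.** *For given $t$, $w$ and $n\ge1$, the vector $P(t)w$ can be approximated with $Qn$ products and error at most $Qn^{-p}\|w\|$ in $\|\cdot\|_{\rm r}$.*

*Proof.* Write $\Phi=\Phi(t,0)$. Then $P(t)w=\Phi z$, where $z\in\operatorname{ran}P(0)$ solves $P(0)\Phi^\top(\Phi z-w)=0$. Put $\omega=e^{-2KT}$. On $\operatorname{ran}P(0)$, the spectrum of $P(0)\Phi^\top\Phi$ lies in $[\omega,\omega^{-1}]$. Hence the iteration
$$z_0=0,\qquad z_{l+1}=z_l-\omega P(0)\Phi^\top(\Phi z_l-w)$$
contracts by the factor $1-\omega^2$.

Let $\vartheta=1-\omega^2/2$. In iteration $l$, apply $\Phi$ and $\Phi^\top=\Psi(0,t)$ by Lemma 2 with $\lceil n_*\vartheta^{-l/p}\rceil$ steps. For a sufficiently large constant $n_*$, the errors $a_l=\|z_l-z\|_{\rm r}$ satisfy
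$$a_{l+1}\le(1-\omega^2)a_l+\tfrac14\omega^2\vartheta^l(a_l+\|w\|).$$
Induction gives $a_l\le\omega^{-1/2}\vartheta^l\|w\|$. Stop when $\vartheta^l\le n^{-p}$, and compute $\Phi z_l$ with $n$ steps. The numbers of steps grow geometrically, so their sum is at most $Qn$. ∎

Lemma 3 treats one time $t$. The next lemma shows that a whole curve can be projected at the same order of cost.

Divide $[0,T]$ into $2^j$ equal panels, each carrying $s+1$ equally spaced nodes including its endpoints. Let $\mathcal G_j$ be the set of these nodes and $\mathcal L_j$ the corresponding piecewise polynomial interpolation. Note that $\mathcal G_{j-1}\subset\mathcal G_j$. Put $\theta=2^{-s-1}$.

**Lemma 4.** *Let $\|f^{(l)}\|\le K$ on $[0,T]$ for $0\le l\le s+1$. Suppose that values $\hat f(t)$ are given for $t\in\mathcal G_J$, with $\|\hat f(t)-f(t)\|_{\rm r}\le K\theta^J$. Then $Q\theta^{-J/p}$ products suffice to compute values $\hat g(t)$ such that*
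$$\|\hat g(t)-P(t)f(t)\|_{\rm r}\le Q\theta^J,\qquad t\in\mathcal G_J .$$

*Proof.* Since $p<s+1$, we can fix $\kappa$ with $2<\kappa<\theta^{-1/p}$. Put $n_j=\lceil\theta^{-J/p}\kappa^{-j}\rceil$ for $0\le j\le J$; the number being rounded is at least one. On $\mathcal G_0$, compute $\hat g$ by applying Lemma 3 to $\hat f$ with $n=n_0$.

A node $t\in\mathcal G_j\setminus\mathcal G_{j-1}$ lies in a panel of level $j-1$. Let $t_0,\dots,t_s$ be the nodes of that panel and $\ell_0,\dots,\ell_s$ their Lagrange weights at $t$. Compute, in this order,
$$\begin{aligned}
y&=\sum_i\ell_i\Phi(t,t_i)\hat g(t_i),& y'&=\sum_i\ell_i\Psi(t,t_i)\big(\hat f(t_i)-\hat g(t_i)\big),\\
f^\circ&=\hat f(t)-y-y',& \hat g(t)&=y+P(t)f^\circ ,
\end{aligned}\tag{3.5}$$
using Lemmas 2 and 3 with $n=n_j$. The total number of products is at most $Q\sum_j2^jn_j\le Q\theta^{-J/p}$, because $\kappa>2$.

Let $e=\hat g-P\hat f$ at the nodes, and let $\mathcal E_j=\max_{t}\|\mathcal L_je(t)\|_{\rm r}$. Then $\mathcal E_0\le Q\theta^J$. Suppose first that the operations in (3.5) are exact. By (3.1),
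$$e(t)=(I-P(t))y-P(t)y'=\sum_i\ell_i\big[(I-P(t))\Phi(t,t_i)+P(t)\Psi(t,t_i)\big]e(t_i).$$
Each bracket is $I+O(2^{-j})$. Thus $e(t)$ differs from $\mathcal L_{j-1}e(t)$ by at most $Q2^{-j}\mathcal E_{j-1}$ in $\|\cdot\|_{\rm r}$.

Next we bound the residual $f^\circ$. With $\Xi(\sigma)=\Phi(t,\sigma)P(\sigma)+\Psi(t,\sigma)(I-P(\sigma))$, we have
$$f^\circ=\hat f(t)-\sum_i\ell_i\Xi(t_i)\hat f(t_i)-\sum_i\ell_i\big(\Phi(t,t_i)-\Psi(t,t_i)\big)e(t_i).$$
The function $\Xi f$ has $s+1$ bounded derivatives and equals $f(t)$ at $\sigma=t$. The interpolation error estimate and $\theta^J\le\theta^j$ therefore give
$$\|f^\circ\|_{\rm r}\le Q(\theta^j+2^{-j}\mathcal E_{j-1}). \tag{3.6}$$

Now include the errors of the operations. The solves for $y$ and $y'$ run over intervals of length $O(2^{-j})$. By Lemma 2 their errors are at most $Q\theta^jn_j^{-p}(1+\mathcal E_{j-1})$, so the computed residual still satisfies (3.6). By Lemma 3, projecting it adds an error at most $Qn_j^{-p}(\theta^j+2^{-j}\mathcal E_{j-1})$. Altogether,
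$$\|e(t)-\mathcal L_{j-1}e(t)\|_{\rm r}\le Q2^{-j}\mathcal E_{j-1}+Q\theta^jn_j^{-p}.$$
Since $\mathcal L_je=\mathcal L_{j-1}e+\mathcal L_j(e-\mathcal L_{j-1}e)$, we obtain
$$\mathcal E_j\le(1+Q2^{-j})\mathcal E_{j-1}+Q\theta^J(\theta\kappa^p)^j .$$
The product $\prod_j(1+Q2^{-j})$ is finite and $\theta\kappa^p<1$. Hence $\mathcal E_J\le Q\theta^J$, which proves the lemma. ∎

## 4. Index-robust cost estimate

**Theorem 1.** *Suppose that Assumption A$_s$ holds. Let $1\le k<d$, $|\mathcal I|=m\ge0$ and $0<\varepsilon\le1$. In both the deterministic and the randomized setting, there is an algorithm with $\operatorname{err}_{\mathcal I}\le\varepsilon$ and cost at most*
$$Q(m+1)\varepsilon^{-1/p}.$$
*The constant $Q$ does not depend on $k$, $d$, $\mathcal I$ or $\varepsilon$.*

*Proof.* We use a Picard iteration whose accuracy increases geometrically.

*Step 1: the exact iteration.* For a curve $\xi$ in $\mathbb R^d$, let $P_\xi$ solve (3.2) with $M=A(\xi)$ and $P_\xi(0)=P_k(0)$. Put $z_\xi=(I-2P_\xi)G(\xi)$. Lemma 1 gives $\dot x=z_x$, and (3.3) gives
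$$\|z_\xi(t)-z_x(t)\|\le Q_1\max_{\sigma\le t}\|\xi(\sigma)-x(\sigma)\|.$$
In the norm $\|\xi\|_*=\max_te^{-4Q_1t/\theta}\|\xi(t)\|$, it follows that
$$\Big\|X_0+\int_0^{\,\cdot}z_\xi-x\Big\|_*\le\frac\theta4\|\xi-x\|_* . \tag{4.1}$$

By (3.2) and the chain rule, $z_\xi^{(l)}$ is bounded in terms of bounds on $\dot\xi,\dots,\xi^{(l)}$ only. We can therefore choose constants $K_1,\dots,K_{s+1}$ successively so that, for $0\le l\le s$,
$$\|\xi^{(i)}\|\le K_i\ \ (1\le i\le l)\quad\Longrightarrow\quad\|z_\xi^{(l)}\|\le K_{l+1}-1. \tag{4.2}$$
Call $\xi\in C^{s+1}$ *admissible* if $\|\xi^{(i)}\|\le K_i$ for $1\le i\le s+1$. For admissible curves, Lemma 4 applies to $M=A(\xi)$ and $f=G(\xi)$ with a fixed $K$.

*Step 2: one inexact iteration.* Given an admissible $\xi$ and a level $J$, evaluate $G(\xi)$ on $\mathcal G_J$ and apply Lemma 4. Since $2^J\le\theta^{-J/p}$, this takes $Q\theta^{-J/p}$ queries. It gives $z_\xi$ at each node with error $Q\theta^J$ in $\|\cdot\|_{\rm r}$.

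Let $\pi_i$ be the polynomial interpolating these values on panel $i$, and let $\Delta_i$ be the sum of the norms of its nodal errors. Fix a smooth partition of unity $\chi_i$, with $\chi_i$ supported on panel $i$ and its neighbors and $|\chi_i^{(l)}|\le Q2^{lJ}$ for $l\le s$. Set
$$\tilde z=\sum_i\chi_i\pi_i,\qquad \tilde\xi=X_0+\int_0^{\,\cdot}\tilde z .$$
Taylor's formula and the Leibniz rule, applied to $\sum_i\chi_i(\pi_i-z_\xi)$, give on panel $i$
$$\|(\tilde z-z_\xi)^{(l)}\|\le Q2^{lJ}\Big(\theta^J+\sum_{|i'-i|\le1}\Delta_{i'}\Big),\qquad0\le l\le s. \tag{4.3}$$
From (4.1) and the case $l=0$,
$$\mathbb E\|\tilde\xi-x\|_*\le\tfrac\theta4\|\xi-x\|_*+Q\theta^J .$$

For large $J$, (4.2) and (4.3) show that $\tilde\xi$ is admissible unless some $\Delta_i$ exceeds $c2^{-sJ}$. By Chebyshev's inequality, this event has probability at most $Q2^J2^{2sJ}\theta^{2J}=Q2^{-J}$. Choose a constant $J_0$ such that, for $J>J_0$, the curve $\tilde\xi$ fails to be admissible with probability at most $\theta/4$. In the deterministic setting it then never fails.

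*Step 3: the pathway.* Start from $\xi_{J_0}\equiv X_0$. For $J>J_0$, apply Step 2 to $\xi_{J-1}$ at level $J$. Set $\xi_J=\tilde\xi$ if this curve is admissible, and $\xi_J=\xi_{J-1}$ otherwise. Conditioning on $\xi_{J-1}$ gives
$$\mathbb E\|\xi_J-x\|_*\le\tfrac\theta2\,\mathbb E\|\xi_{J-1}-x\|_*+Q\theta^J.$$
Consequently,
$$\mathbb E\max_t\|\xi_J(t)-x(t)\|\le Q\theta^J. \tag{4.4}$$
The costs of the iterations sum to $Q\theta^{-J/p}$. We take $\hat x=\xi_J$.

*Step 4: the directions.* By Lemma 1, $v_i=w_i/\|w_i\|$, where
$$w_i(t)=(I-P_{i-1}(t))\Phi(t,0)V_{i,0},\qquad \|w_i(t)\|\ge\|\Phi(0,t)\|^{-1}\ge c.$$
Replacing $A(x)$ by $A(\xi_J)$ changes $w_i$ by at most $Q\theta^J$ in mean, by (3.3) and (4.4).

For the new coefficient, one run of Lemma 2 gives $f=\Phi(\cdot,0)V_{i,0}$ on $\mathcal G_J$ with error $Q\theta^J$. For this run we take as the number of steps the least multiple of $s2^J$ exceeding $\theta^{-J/p}$. Lemma 4 with initial projector $P_{i-1}(0)$, followed by interpolation, then gives $\hat w_i$ with $\mathbb E\|\hat w_i(t)-w_i(t)\|\le Q\theta^J$ for all $t$. Set $\hat v_i=\hat w_i/\|\hat w_i\|$, or zero if $\hat w_i=0$. Then $\|\hat v_i-v_i\|\le2\|\hat w_i-w_i\|/\|w_i\|$.

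Each direction thus costs $Q\theta^{-J/p}$ queries. Choosing the least $J\ge J_0$ with $Q\theta^J\le\varepsilon$ completes the proof. ∎

## 5. Index-dependent lower bounds

In this section $d\ge2k+2$, and the initial vectors are arbitrary. We hide $N$ matrices along the first part of the pathway, where they tilt the directions without moving $x$. Later, a force in one of the directions converts the tilt of that direction into a displacement of $x$. An algorithm passing through the first part does not yet know which direction will matter.

### 5.1. A family of energies

Let $m=|\mathcal I|\ge1$, and let $Y$ have the columns $V_{l,0}$, $l\in\mathcal I$. We index the coordinate vectors $\mathbf e_l$ of $\mathbb R^m$ by $\mathcal I$. Choose a vector $Z$ and a matrix $W\in\mathbb R^{d\times m}$ so that $Z$, the columns of $W$ and the initial vectors are orthonormal.

For the energy $-\lambda Z^\top y$, the directions are constant and the pathway is
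$$\gamma(t)=\operatorname{sech}(\lambda t)X_0+\tanh(\lambda t)Z.$$
Its speed is $\lambda\operatorname{sech}(\lambda t)$ and $\lambda T\le1$, so
$$\tfrac\lambda2|t-t'|\le\|\gamma(t)-\gamma(t')\|\le\lambda|t-t'|. \tag{5.1}$$

Let $N\ge2$. For $1\le i\le N$, let $\Omega_i$ be the open ball of radius $\rho/N$ about $\gamma(iT/(4N))$. Let $\Omega_*$ be the open ball of radius $\rho/2$ about $y_*=\gamma(3T/4)$. These balls are disjoint by (5.1).

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. To a ball with center $y'$ and radius $\rho'$ attach the function $\varphi(\|y-y'\|^2/\rho'^2)$. This defines $\varphi_i$ and $\varphi_*$. For $j\in\mathcal I$ and $m\times m$ matrices with $\|B_i\|\le1$, put
$$E(y)=-\lambda Z^\top y-\eta\sum_{i=1}^N\varphi_i(y)\,y^\top WB_iY^\top y-\mu\,\varphi_*(y)V_{j,0}^\top y,\qquad \eta=\mu N^{-s}. \tag{5.2}$$

Both $W^\top y$ and $Y^\top y$ vanish at the centers of the balls. Hence, for $l\le s+2$, the $l$th derivative of the middle term is bounded by $Q\eta N^{l-2}\le Q\mu$. Also, Gronwall's inequality for (3.4), in the norm $\|x\|+\|U\|$, gives $\|x-\gamma\|\le Q\mu$. We can therefore fix $\mu=\mu(s,L,T)>0$ so small that every energy (5.2) satisfies A$_s$ and
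$$\|x(t)-\gamma(t)\|\le\rho/2,\qquad G(x(t))\ne0,\qquad 0\le t\le T.$$

If $y$ lies in one of the balls, with center $\gamma(t')$, then $t'\in\mathcal T(y)$. Every $t\in\mathcal T(y)$ satisfies $\|\gamma(t)-\gamma(t')\|\le2\rho$, and so $|t-t'|\le T/5$. Therefore
$$\emptyset\ne\mathcal T(y)\subset[0,T/2)\ \text{ for }y\in\Omega_i,\qquad \emptyset\ne\mathcal T(y)\subset(T/2,T]\ \text{ for }y\in\Omega_*. \tag{5.3}$$
Finally, define
$$D=\eta\sum_{i=1}^N\omega_iB_i,\qquad \omega_i=\int_0^{T/2}\varphi_i(\gamma(t))\,dt\ge\frac T{20N}.$$

**Lemma 5.** *There are $t_*\in(T/2,T]$ and $b_*\ne0$, depending only on $s,L,T$, such that for every energy (5.2),*
$$W^\top v_l(T/2)=D\mathbf e_l+O(\eta^2)\quad(l\in\mathcal I),\qquad W^\top x(t_*)=b_*D\mathbf e_j+O(\eta^2).$$

*Proof.* *The interval $[0,T/2]$.* Along $\gamma$ we have $F=\lambda Z$ and
$$H=\eta\sum_i\varphi_i(\gamma)\big(WB_iY^\top+YB_i^\top W^\top\big).$$
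Here $\|H\|\le\eta$, and the range of $H$ is orthogonal to $X_0$ and $Z$. By uniqueness, $x=\gamma$, the directions stay orthogonal to $X_0$ and $Z$, and $\dot v_l=(I-P_l-P_{l-1})Hv_l$. Since $AP_l=HP_l$, equation (3.2) gives $\|\dot P_l\|\le2\eta$. Also $\|\dot v_l\|\le\eta$.

The initial projectors annihilate $HV_{l,0}\in\operatorname{ran}W$, so $\dot v_l=HV_{l,0}+O(\eta^2)$. Integration proves the first formula. The same argument applies to the $j$th column $u$ of $U$ and gives
$$W^\top x(T/2)=0,\qquad W^\top u(T/2)=D\mathbf e_j+O(\eta^2). \tag{5.4}$$

*The interval $[T/2,T]$.* Let bars refer to the energy (5.2) with all $B_i=0$. The forces and Hessians of the two energies differ by $O(\eta)$. Hence (3.4) gives
$$\|x-\bar x\|+\|U-\bar U\|\le Q\eta. \tag{5.5}$$
By (5.3), $x(t)$ now avoids every $\Omega_i$, so $F=\bar F$ and $H=\bar H$ along it. We have
$$\bar F(y)=\lambda Z+\mu\varphi_*(y)V_{j,0}+\nu(y)(y-y_*),$$
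where the scalar $\nu$ is a smooth multiple of $V_{j,0}^\top y$, bounded by $Q$ together with its first two derivatives.

Let $\mathcal W=\operatorname{span}\{X_0,Z,V_{j,0}\}$. For $y\in\mathcal W$, we have $\bar F(y)\in\mathcal W$, and $\bar H(y)$ preserves $\mathcal W$ and acts as $\nu(y)I$ on $\mathcal W^\perp$. Thus $\bar x$ and $\bar u$ solve the index-one system in $\mathcal W$, and the other columns of $\bar U$ are constant. In particular, $W^\top x$ and $W^\top U$ are $O(\eta)$.

For $a=W^\top u$ and $b=W^\top x$, system (3.4) gives the exact equations
$$\begin{aligned}
\dot b&=(\nu-x^\top F)b-2(W^\top U)U^\top F,\\
\dot a&=\nu a+(u^\top\nabla\nu+u^\top F-x^\top Hu)b-(W^\top U)U^\top Au .
\end{aligned}$$
Replace the scalar coefficients and the vectors $U^\top F$ and $U^\top Au$ by their barred values. By (5.5), this changes the right-hand sides by $O(\eta^2)$. Only the $j$th entries of $\bar U^\top\bar F$ and $\bar U^\top\bar A\bar u$ can be nonzero. Hence
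$$\dot b=g_{11}b+g_{12}a+O(\eta^2),\qquad \dot a=g_{21}b+g_{22}a+O(\eta^2),\qquad g_{12}=-2\bar u^\top\bar F(\bar x).$$
The scalar functions $g_{il}$ come from the system in $\mathcal W$, so they depend only on $s,L,T$. Let $(b_0,a_0)$ solve the scalar system without remainders, with $b_0(T/2)=0$ and $a_0(T/2)=1$. By (5.4),
$$b(t)=b_0(t)D\mathbf e_j+O(\eta^2).$$

*The function $b_0$ is not identically zero.* Suppose that it is. Then $a_0$ never vanishes, and so $\bar u^\top\bar F\equiv0$. It follows that $\dot{\bar x}=\bar G$ and $\dot{\bar u}=(I-\bar x\bar x^\top-\bar u\bar u^\top)\bar H\bar u$. Therefore
$$0=\frac d{dt}(\bar u^\top\bar F)=2\,\bar G^\top\bar H\bar u .$$
The nonzero vectors $\bar x,\bar u,\bar G$ form an orthogonal basis of $\mathcal W$, and $\dot{\bar u}\in\mathcal W$ is orthogonal to all three. Hence $\bar u\equiv V_{j,0}$. This gives $V_{j,0}^\top\bar x=0$, $\nu(\bar x)=0$ and $\mu\varphi_*(\bar x)=\bar u^\top\bar F=0$. But then $\bar F(\bar x)=\lambda Z$ and $\bar x=\gamma$, which contradicts $\varphi_*(\gamma(3T/4))=1$.

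We finish by choosing $t_*$ with $b_*=b_0(t_*)\ne0$. ∎

The next lemma measures how much of $D$ remains unknown. For a query $(y,w)$ with $y\in\Omega_i$, the answer depends on the hidden matrices only through
$$B_iY^\top y,\qquad B_iY^\top w,\qquad B_i^\top W^\top y,\qquad B_i^\top W^\top w. \tag{5.6}$$
Answers outside $\bigcup_i\Omega_i$ do not depend on these matrices, and answers outside $\Omega_*$ do not depend on $j$.

Fix $j$ and an algorithm. We choose random matrices $B_i$ and subspaces $\mathcal K_i\subset\mathbb R^m$ as follows, where $\Pi_i$ denotes the orthogonal projector onto $\mathcal K_i^\perp$.

- *Deterministic setting.* Run the algorithm with all $B_i=0$. Let $\mathcal K_i$ be spanned by $Y^\top y$, $Y^\top w$, $W^\top y$ and $W^\top w$ over its queries in $\Omega_i$. Then take $B_i=\pm\Pi_i$, with one common uniformly random sign.
- *Randomized setting.* Take independent Haar-distributed orthogonal matrices $B_i$, and run the algorithm. Let $\mathcal K_i$ be spanned by $Y^\top y$, $Y^\top w$, $B_i^\top W^\top y$ and $B_i^\top W^\top w$ over its queries in $\Omega_i$.

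After at most $n$ queries we have $\sum_i\dim\mathcal K_i\le4n$, and hence
$$\frac1m\sum_{l\in\mathcal I}\sum_{i=1}^N\|\Pi_i\mathbf e_l\|^2\ge N-\frac{4n}m. \tag{5.7}$$

**Lemma 6.** *For every $l\in\mathcal I$ and every vector $\hat w\in\mathbb R^m$ computed by the algorithm,*
$$\mathbb E\|\hat w-D\mathbf e_l\|\ge cN^{-p-1}\,\mathbb E\sum_{i=1}^N\|\Pi_i\mathbf e_l\|^2 .$$

*Proof.* Recall that $\eta\omega_i\ge cN^{-s-1}$. In the deterministic setting, the vectors (5.6) vanish for both signs. Both runs therefore coincide with the run for $B_i=0$ and give the same $\hat w$. The mean error is at least
$$\|D\mathbf e_l\|\ge|\mathbf e_l^\top D\mathbf e_l|=\eta\sum_i\omega_i\|\Pi_i\mathbf e_l\|^2.$$

In the randomized setting, condition on the random numbers of the algorithm and on all vectors (5.6). These determine $\hat w$, the spaces $\mathcal K_i$ and the restrictions $B_i|_{\mathcal K_i}$. Conditionally, the $B_i$ are independent, and each is uniform among the orthogonal matrices with the given restriction. This follows by induction on the queries. Indeed, each query is determined by the past, and conditioning a Haar matrix on the image or preimage of a fixed vector leaves a Haar isometry between the orthogonal complements.

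The conditional law is therefore unchanged if $B_i$ is replaced by $B_i(I-\Pi_i)+\sigma_iB_i\Pi_i$, with independent uniform signs $\sigma_i$. Let $S=\eta\sum_i\sigma_i\omega_iB_i\Pi_i\mathbf e_l$. By symmetry, $\mathbb E_\sigma\|w'-S\|\ge\mathbb E_\sigma\|S\|$ for every fixed $w'$. The bound $\mathbb E_\sigma\|S\|^4\le3(\mathbb E_\sigma\|S\|^2)^2$ and Hölder's inequality give
$$\mathbb E_\sigma\|S\|\ge\frac\eta{\sqrt3}\Big(\sum_i\omega_i^2\|\Pi_i\mathbf e_l\|^2\Big)^{1/2}\ge cN^{-s-3/2}\sum_i\|\Pi_i\mathbf e_l\|^2 .$$
The last step uses $\sum_i\|\Pi_i\mathbf e_l\|^2\le N$. ∎

### 5.2. Lower bounds for the directions and the pathway

**Theorem 2.** *Let $d\ge2k+2$ and $|\mathcal I|=m\ge1$. On the class defined by A$_s$, every algorithm of cost at most $n$ satisfies*
$$\operatorname{err}_{\mathcal I}\ge c\,(1+n/m)^{-p}.$$

*Proof.* Take $N=N_0+\lceil8n/m\rceil$, with a constant $N_0\ge2$, and fix any $j\in\mathcal I$. Apply Lemma 6 to $\hat w=W^\top\hat v_l(T/2)$ and average over $l$. Lemma 5 and (5.7) give
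$$\operatorname{err}_{\mathcal I}\ge cN^{-p}-QN^{-2s}.$$
Since $p<2s$, the second term is absorbed when $N_0$ is large. ∎

**Theorem 3.** *Let $d\ge2k+2$. Suppose that, for every energy satisfying A$_s$, an algorithm makes at most $n$ queries, of which at most $r$ are revisits. Then its error for the pathway alone satisfies*
$$\operatorname{err}_\emptyset\ge c\,(1+r+n/k)^{-p}.$$

*Proof.* Use the family (5.2) with $\mathcal I=\{1,\dots,k\}$ and $N=N_0+\lceil8n/k+2r\rceil$. Let $\Pi_i^0$ be the projectors just before the first query in $\Omega_*$, or the final projectors if there is no such query. The answers up to that moment do not depend on $j$. Thus the $\Pi_i^0$ do not depend on $j$, and they satisfy (5.7).

By (5.3), every later query in $\bigcup_i\Omega_i$ is a revisit. Hence, for each $j$, the final projector $\Pi_i$ equals $\Pi_i^0$ for all but at most $r$ indices $i$. Averaging over the $k$ choices of $j$ gives
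$$\frac1k\sum_{j=1}^k\mathbb E\sum_{i=1}^N\|\Pi_i\mathbf e_j\|^2\ge N-\frac{4n}k-r\ge\frac N2 .$$
Apply Lemma 6 with $l=j$ and $\hat w=b_*^{-1}W^\top\hat x(t_*)$. By Lemma 5, $\operatorname{err}_\emptyset\ge cN^{-p}-QN^{-2s}$, and we conclude as before. ∎

Taking $r=n$ in Theorem 3 covers all algorithms, and taking $r=0$ covers time-stepping schemes. Together with Theorems 1 and 2, this gives the complexity.

**Corollary.** *There is $\varepsilon_0=\varepsilon_0(s,L,T)>0$ with the following property. For $d\ge2k+2$, $0\le m\le k$ and $0<\varepsilon\le\varepsilon_0$, the least cost of achieving $\operatorname{err}_{\mathcal I}\le\varepsilon$ lies between $c(m+1)\varepsilon^{-1/p}$ and $Q(m+1)\varepsilon^{-1/p}$. Without revisits, the cost is at least $ck\varepsilon^{-1/p}$, even for $m=0$.*

**Remark.** For deterministic algorithms and $s=1$, Theorem 3 is sharp for all $0\le r\le n$. Theorem 1 achieves the error $Q(1+r)^{-1}$ with at most $r$ queries. On the other hand, the right-hand side of (3.4) is bounded and Lipschitz on $\{\|U\|\le2\}$ in the norm $\|x\|+\|U\|$, uniformly in $k$ and $d$. When $n/k$ exceeds a constant, Euler's method with $\lfloor n/k\rfloor$ steps therefore has error at most $Qk/n$ and makes no revisits.

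## 6. Dependence on the length of the interval

We now show that independence of the index forces exponential growth in $T$. In this section $c$ and $C$ are absolute constants. Consider the energies
$$E(y)=-\tfrac12y^\top Hy,\qquad H=H^\top,\quad\|H\|\le L. \tag{6.1}$$
They satisfy A$_s$ for every $s$, and a query amounts to two products with $H$.

Here $A(x)=H$, and the equation for $x$ has the same form as that for a $(k+1)$st direction. The proof of Lemma 1 shows that $v_1(T),\dots,v_k(T),x(T)$ is the Gram–Schmidt orthonormalization of $SV_{1,0},\dots,SV_{k,0},SX_0$, where $S=e^{TH}$. Let $\Gamma$ be the compression of $S^2$ to the span of the initial vectors. Then
$$x(T)=\frac{S\Gamma^{-1}X_0}{(X_0^\top\Gamma^{-1}X_0)^{1/2}}, \tag{6.2}$$
because this unit vector lies in the image of that span, is orthogonal to each $SV_{i,0}$, and has positive inner product with $SX_0$.

**Theorem 4.** *Let $d\ge2k+2$ and $L,T>0$. Every randomized algorithm with $\mathbb E\|\hat x(T)-x(T)\|\le1/2$ for all energies (6.1) has cost at least*
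$$c\min\{k,e^{2LT}\}-1.$$
*Conversely, for $0<\varepsilon\le1/2$, a deterministic algorithm computes $x(T)$ to accuracy $\varepsilon$ for all energies (6.1) at cost at most*
$$C\min\{k,e^{2LT}\}\big(1+LT+\ln(1/\varepsilon)\big)^2 .$$

*Proof.* *Upper bound.* Put $\Lambda=1+LT+\ln(1/\varepsilon)$. Since $\|S^{\pm1}\|\le e^{LT}$, replacing $S$ by its Taylor polynomial of degree $\lceil C\Lambda\rceil$ changes (6.2) by at most $\varepsilon/2$. A product with the resulting $\Gamma$ costs $C\Lambda$ queries, and its condition number is at most $2e^{4LT}$. We can either form $\Gamma$ with $k+1$ such products, or approximate $\Gamma^{-1}X_0$ by $Ce^{2LT}\Lambda$ conjugate gradient steps.

*Lower bound.* Put $\Theta=e^{2LT}$ and $\ell=\lfloor\min\{k,c_0\Theta\}\rfloor$, with a small absolute constant $c_0$. We may assume $\ell\ge10$, since otherwise the claim is trivial for small $c$.

Let $\mathcal A=\operatorname{span}\{X_0,V_{1,0},\dots,V_{\ell,0}\}$. Let $\mathcal X$ be the sum of $\mathcal A$ and an $\ell$-dimensional space orthogonal to all initial vectors. Let $R$ be the orthogonal projector onto a uniformly random $\ell$-dimensional subspace of $\mathcal X$, and take $H=L(2R-I)$. Almost surely, $\mathcal A\cap\ker R$ is a line, spanned by a unit vector $z$. We show that $x(T)$ has a large component along $z$, whereas the output of a cheap algorithm does not.

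*Step 1: the exact solution.* The vectors $V_{i,0}$ with $i>\ell$ are eigenvectors orthogonal to $\mathcal X$. So in (6.2) we may compress to $\mathcal A$ and, after scaling, take $S=I+(\Theta-1)R$. Then $Sz=\Gamma z=z$, and
$$(z^\top x(T))^2=\frac{(z^\top X_0)^2}{X_0^\top\Gamma^{-1}X_0}.$$
Represent $\operatorname{ran}R$ as the row space of a standard Gaussian $\ell\times(2\ell+1)$ matrix $\mathsf G$. Let $\mathsf G_1$ be its $\ell\times(\ell+1)$ block on $\mathcal A$. Since $R\succeq\mathsf G^\top\mathsf G/\|\mathsf G\|^2$,
$$X_0^\top\Gamma^{-1}X_0\le(z^\top X_0)^2+\frac{\|\mathsf G\|^2}{\Theta^2-1}\,X_0^\top(\mathsf G_1^\top\mathsf G_1)^+X_0 ,$$
where $+$ denotes the pseudoinverse.

The last quadratic form has the law of $\sum_{i\le\ell}\sigma_i^{-2}\zeta_i^2$. Here $\sigma_i$ are the singular values of $\mathsf G_1$, and $\zeta$ is an independent uniform point of $S^\ell$. Normalizing $(\zeta_1,\dots,\zeta_\ell)$ increases this sum and gives the law of $[(\mathsf G_1\mathsf G_1^\top)^{-1}]_{11}$. That entry is the inverse squared distance of the first row from the span of the other rows, so its law is $1/\chi^2_2$.

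Also, the line spanned by $z$ is uniform in $\mathcal A$, and $\mathbb E\|\mathsf G\|\le\sqrt\ell+\sqrt{2\ell+1}$ by Gordon's inequality [7]. Thus, with probability at least $9/10$,
$$X_0^\top(\mathsf G_1^\top\mathsf G_1)^+X_0\le C,\qquad \|\mathsf G\|^2\le C\ell,\qquad (z^\top X_0)^2\ge c/\ell .$$
For small $c_0$, these inequalities imply $(z^\top x(T))^2\ge1/2$. Hence
$$\mathbb E|z^\top x(T)|\ge0.6. \tag{6.3}$$

*Step 2: the computed solution.* Fix the random numbers of the algorithm. As $R$ vanishes on $\mathcal X^\perp$, we may assume that it is applied only to vectors in $\mathcal X$. Let $\mathcal K$ be the span of these vectors and their images. This space is invariant under $R$, and $R$ is known on it. We may therefore assume that each new vector $w$ is a unit vector orthogonal to $\mathcal K$. It enlarges $\mathcal K$ by the two orthogonal vectors $Rw$ and $(I-R)w$.

After $i\le\ell/2$ products, almost surely $\mathcal K=\mathcal K_1\oplus\mathcal K_0$, where $\mathcal K_1\subset\operatorname{ran}R$ and $\mathcal K_0\subset\ker R$ both have dimension $i$. By induction and rotation invariance, the restriction $R'$ of $R$ to $\mathcal X\cap\mathcal K^\perp$ is conditionally a uniform projector of rank $\ell-i$.

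Let $\Pi$ project onto $\mathcal X\cap\mathcal K^\perp$, and put $\mathcal A'=\mathcal A\cap\mathcal K_1^\perp$. Then $\dim\mathcal A'\ge\ell/2$, and
$$\operatorname{span}\{z\}=\{y\in\mathcal A':R'\Pi y=0\}.$$
If $\Pi$ is not injective on $\mathcal A'$, then $z\in\mathcal K$ and $z^\top w=0$. Otherwise, $\Pi z$ spans the line $\Pi\mathcal A'\cap\ker R'$, which is conditionally uniform in $\Pi\mathcal A'$. In both cases the conditional fourth moment of $z^\top w$ is at most $12/\ell^2$.

Since $Rz=0$, the new product increases the squared norm of the projection of $z$ onto $\mathcal K$ by exactly
$$\frac{(z^\top w)^2}{\|(I-R)w\|^2}.$$
The denominator is conditionally Beta distributed with parameters $(\ell-i+1)/2$ and $(\ell-i)/2$. Its second negative moment is at most $C$, because $\ell-i\ge5$. By the Cauchy–Schwarz inequality, the mean increase is at most $C/\ell$.

Projecting $\hat x(T)$ onto the unit ball of $\mathcal X$ does not increase its error, and one additional product puts it into $\mathcal K$. For an algorithm of cost $n$ with $2n+1\le\ell/2$, we obtain
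$$\mathbb E|z^\top\hat x(T)|\le\big(C(2n+1)/\ell\big)^{1/2}.$$
By (6.3), a mean error of at most $1/2$ forces the left-hand side to be at least $0.1$. Hence $2n+1\ge c\ell$ in all cases. ∎

## 7. Concluding remarks

On a fixed interval and for $d\ge2k+2$, the optimal number of evaluations for constrained saddle dynamics is governed by the number of vectors requested. The index enters when all directions are requested, as in (1.1), or when the algorithm never revisits the pathway. Theorem 4 shows that it also enters for the final position alone once $T\ge(\ln k)/(2L)$.

These are worst-case statements about evaluations. The algorithm of Theorem 1 multiplies by the initial projector, so its arithmetic and storage still depend on $k$ and $d$. Its constants have not been optimized in $T$, and we have not tested it numerically. We leave open the sharp dependence on $T$ for nonquadratic energies and the lower bounds for $d<2k+2$.
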